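# On Products of Extended Admissible Procedures and a Uniform Stein Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure is extended admissible when no competitor lowers its risk everywhere by a fixed positive amount. Stein's paradox leaves this property of the sample mean intact. We ask which extended admissible procedures remain so when independent problems are solved together under summed loss. The property can fail completely in binary hypothesis testing: we give two closed convex hypotheses for which the minimax expected number of errors over $d$ independent copies is $1/2$ for every $d\ge1$. The failure can begin in any dimension $d\ge2$, and every sublinear growth rate allowed by two elementary inequalities occurs, up to a constant factor. We then consider Borel problems with a compact action space and a bounded loss continuous in the action, with no dominating measure assumed. Here a procedure remains extended admissible beside every extended admissible partner if and only if it is extended Bayes, or equivalently, its extension is nonstandard Bayes among all internal procedures. Coin tosses in binary testing problems suffice as partners. Likewise, the minimax risk of such a problem is additive with that of every other problem if and only if the problem satisfies the minimax theorem.

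*MSC:* Primary 62C15, 62C20; secondary 62C10, 28A05, 28E05.

*Keywords:* decision theory, extended admissibility, Stein effect, nonstandard Bayes.

## 1. Introduction

Since the work of Stein [15], it has been known that admissible procedures for unrelated problems can become inadmissible when the losses are added. In the normal location problem, however, the improvement vanishes as the mean tends to infinity, and the sample mean is extended admissible in every dimension. We say that a *uniform Stein effect* occurs when a product of extended admissible procedures is not extended admissible.

Bayesian reasoning seems to rule out such an effect, because a product of Bayes procedures is Bayes under the product prior. Moreover, Duanmu and Roy [3] showed that extended admissibility is itself a form of Bayes optimality: under some nonstandard prior, no standard competitor does better by more than an infinitesimal. But the restriction to standard competitors matters. An observation from a second problem, with a nonstandard parameter, can be a nonstandard object. By using it, a standard procedure for the joint problem can act like a nonstandard procedure for the first.

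Duanmu and Roy ask about the gap between optimality among standard extensions and optimality among all internal procedures [3, §9(ii), (vii)]. We show that this gap has an exact frequentist meaning. In Borel problems with a compact action space and a bounded loss continuous in the action, the second kind of optimality is equivalent to immunity from the uniform Stein effect. A procedure that lacks it can be uniformly improved once it is paired with a coin toss, in a testing problem where the coin toss is minimax. Quantitatively, the largest Bayes risk of a problem is the infimum of the amounts by which it raises the minimax risk of other problems.

The effect can be as large as is logically possible. We construct a testing problem in which no test has worst-case error below $1/2$, and yet any finite number of independent copies, with unrelated parameters, can be decided with at most half an error expected in total.

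### 1.1. Overview of the paper

Section 2 fixes notation, and Section 3 describes earlier work. In Section 4, we construct testing problems with a uniform Stein effect and find the possible growth rates and critical dimensions. In Section 5, which is independent of Section 4, we characterize the immune procedures. Section 6 gives examples that delimit the characterization, and Section 7 lists open problems.

## 2. Preliminaries

A *problem* $\mathcal E=(\Theta,X,P,\mathbb A,\ell)$ consists of a nonempty set $\Theta$, nonempty standard Borel spaces $X$ and $\mathbb A$, probability measures $P_\theta$ on $X$, and a bounded loss $\ell:\Theta\times\mathbb A\to\mathbb R$ that is Borel in the action. The set $\mathcal D$ of *procedures* consists of all Borel Markov kernels from $X$ to $\mathbb A$. We write $\mu f=\int f\,d\mu$ and
$$
\ell(\theta,\delta(x))=\int\ell(\theta,a)\,\delta(x,da),\qquad r(\theta,\delta)=\int\ell(\theta,\delta(x))\,P_\theta(dx).
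$$
The minimax risk is $R(\mathcal E)=\inf_\delta\sup_\theta r(\theta,\delta)$. Throughout, $\mathbb N=\{0,1,\dots\}$, and $C=\{-1,1\}^{\mathbb N}$ is the Cantor space.

**Condition (BC)** (Borel model, compact actions). The space $\Theta$ is standard Borel, $P$ is a Borel kernel, $\mathbb A$ is compact metrizable, and $\ell$ is jointly Borel and continuous in the action.

Under (BC), a prior is a Borel probability measure $\pi$ on $\Theta$. Put $P_\pi=\int P_\theta\,\pi(d\theta)$ and $r(\pi,\delta)=\int r(\theta,\delta)\,\pi(d\theta)$. The largest Bayes risk is
$$
\underline R(\mathcal E)=\sup_\pi\inf_\delta r(\pi,\delta)\le R(\mathcal E).
$$

### 2.1. Admissibility and Bayes optimality

For $\delta_0\in\mathcal D$, let $\mathcal E_{\delta_0}$ be the problem with loss $\ell(\theta,a)-r(\theta,\delta_0)$. It satisfies (BC) if $\mathcal E$ does, and $R(\mathcal E_{\delta_0})\le0$. The usual definitions take the following form.

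**Definition 2.1.** The procedure $\delta_0$ is *extended admissible* if $R(\mathcal E_{\delta_0})=0$, and *extended Bayes* if $\underline R(\mathcal E_{\delta_0})=0$.

Following [3], the extension ${}^*\delta_0$ is *nonstandard Bayes among* $\mathcal C\subseteq{}^*\mathcal D$ if there are an internal prior $\Pi$ and an infinitesimal $\epsilon\ge0$ such that ${}^*r(\Pi,{}^*\delta_0)\le{}^*r(\Pi,\Delta)+\epsilon$ for all $\Delta\in\mathcal C$.

### 2.2. Products

In the product $\mathcal E\otimes\mathcal F$, the two parameters vary freely, the observations are independent, and the losses are added. Each action may depend on both observations. The procedure $\delta_0\otimes\delta'$ applies $\delta_0$ and $\delta'$ separately. We write $R_d(\mathcal E)=R(\mathcal E^{\otimes d})$, and $L\mathcal E$ for the problem with its loss multiplied by $L>0$.

**Definition 2.2.** A procedure $\delta_0$ is *immune* if $\delta_0\otimes\delta'$ is extended admissible for every extended admissible procedure $\delta'$ in every problem.

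**Lemma 2.3.** *If the loss is nonnegative, then $R_d$ is nondecreasing and $R_d/d$ is nonincreasing.*

*Proof.* A procedure for $d+1$ copies yields one for $d$ copies if we simulate the last observation at a fixed parameter. Conversely, take a procedure for $d$ copies with maximum risk $\rho$. To decide copy $i$ out of $d+1$, delete a uniformly chosen copy $j\ne i$ and apply the procedure to the rest. Grouping terms by $j$ shows that the total risk is at most $(d+1)\rho/d$. ∎

A *testing problem* has $\mathbb A=\{-1,1\}$ and loss $1\{a\ne s(\theta)\}$ for some function $s:\Theta\to\{-1,1\}$. The fair coin toss $\delta_{\rm coin}$ has constant risk $1/2$. We call the problem *untestable* if its minimax risk is $1/2$.

The *critical dimension* of an untestable problem is the least $d$ with $R_d<d/2$, or $\infty$ if there is none. By Lemma 2.3, $\delta_{\rm coin}^{\otimes d}$ is extended admissible exactly when $d$ is below the critical dimension.

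## 3. Prior work

For bounded loss, Heath and Sudderth [7] characterized extended admissibility by finitely additive priors. Duanmu and Roy [3, §5] removed boundedness using nonstandard priors, and Duanmu, Roy and Schrittesser [4] proved the corresponding minimax theorem. Larsson, Ramdas and Ruf [10] characterized testability by finitely additive closures of the hypotheses. These results concern one problem at a time.

For ordinary admissibility, Gutmann [5] showed that Stein's paradox cannot occur with finite sample spaces. We take the word "immune" from his study of that setting [6].

The closest work is the treatment of products by Polyanskiy and Wu [13, Ch. 28]. They prove
$$
\underline R(\mathcal E)+\underline R(\mathcal F)\le R(\mathcal E\otimes\mathcal F)\le R(\mathcal E)+R(\mathcal F),
$$
so minimax risk is additive when both factors satisfy the minimax theorem. They also show that the second inequality can be strict. In their example, an integer is revealed with probability $1/2$, and the statistician must name an upper bound for it. One copy has minimax risk $1/2$, while two copies have minimax risk at most $3/4$. That example relies on a noncompact action space. We borrow its device of passing a large observed integer from one problem to another.

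With compact actions, the classical minimax theorem for dominated models [11] forces any example to be nondominated. Here our starting point is a theorem of Blackwell [1]: no Borel function of a binary sequence recovers its limit in probability under every law for which the limit exists. His theorem alone gives no Stein effect among copies, since the associated testing problem has infinite critical dimension (Corollary 4.6).

We adapt three further ideas from measure theory. The first is the description of comeager sets by intervals, as in Talagrand [16]. The second is Mokobodzki's use of capacities to separate a measure from an analytic set of measures (see [9]). The third is Christensen's theorem that a Borel finitely additive probability on the subsets of $\mathbb N$ is countably additive [2]. We prove the versions we need.

## 4. Uniform Stein effects in hypothesis testing

Let $w:[0,1]\to[0,1]$ be continuous, concave and nondecreasing, with $w(0)=0$. The observation is a pair $(T,\xi)\in X=\mathbb N\times C$. For $s=\pm1$, define
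$$
H_s^w=\bigl\{P:\ P(\xi_m\ne s)\le w\bigl(P(T>m)\bigr)\text{ for all }m\in\mathbb N\bigr\}.
$$
Under $H_s^w$, the sequence $\xi_m$ converges in probability to $s$, at a rate controlled by the tail of $T$. The two hypotheses are disjoint, convex and weakly closed.

Let $\mathcal H_w$ be the problem of testing one against the other. It satisfies (BC). The risk of answering $\xi_m$ tends to zero pointwise as $m\to\infty$, so $\underline R(\mathcal H_w)=0$.

### 4.1. Bounds on the minimax risk

**Lemma 4.1.** *Let $F$ be a finite set, and let countably many real Borel functions on $F^{\mathbb N}$ be given. There are $x^\circ\in F^{\mathbb N}$ and a partition of $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$ such that each function has a continuous restriction to*
$$
D=\{x:\ x\text{ agrees with }x^\circ\text{ on infinitely many }I_k\}.
$$

*Proof.* The functions have continuous restrictions to a set $\bigcap_kO_k$, where the $O_k$ are dense, open and decreasing [8, 8.38]. Suppose $I_1,\dots,I_{k-1}$ have been chosen. There are finitely many words on their union. Treating them in turn, and extending each time, we find one nonempty word which, appended to any of them, defines a cylinder inside $O_k$. This word determines $I_k$ and $x^\circ|_{I_k}$. Then $D\subseteq\bigcap_kO_k$. ∎

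**Theorem 4.2.** *For every $d\ge1$,*
$$
\frac d2\,w\Bigl(\frac1{2d}\Bigr)\le R_d(\mathcal H_w)\le d\,w\Bigl(\frac1d\Bigr).
$$

*Proof.* For the upper bound, let $M_i=\max_{j\ne i}T^j$, with $M_1=0$ if $d=1$. In copy $i$, answer $\xi^i_{M_i}$. Since $M_i$ is independent of $(T^i,\xi^i)$, Jensen's inequality bounds the error probability by $w(\Pr(T^i>M_i))$. The events $\{T^i>M_i\}$ are disjoint, so a second application of Jensen's inequality bounds the total by $d\,w(1/d)$.

For the lower bound, fix a joint procedure and let $\psi_i:X^d\to[-1,1]$ be its mean answer in copy $i$. Put $p=1/(2d)$ and $c=w(p)$. Define $\bar\psi_i$ as the expectation of $\psi_i$ after the following randomization: independently for each $j\ne i$, with probability $1-c$, replace $\xi^j$ by a constant sequence of fair random sign.

Apply Lemma 4.1 on $C^d=(\{-1,1\}^d)^{\mathbb N}$ to the functions obtained from the $\bar\psi_i$ by fixing $(T^1,\dots,T^d)$. This gives $x^\circ=(x^1,\dots,x^d)$, intervals $I_k$, and a set $D$.

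Call a random tuple $(T,\xi^+,\xi^-,K)$ a *seed for $i$* if:

- $K$ contains each $k\ge1$ independently with probability $k^{-1/d}$;
- almost surely, both $\xi^+$ and $\xi^-$ agree with $x^i$ on $I_k$ for all but finitely many $k\in K$.

Seeds exist, since we may take $\xi^\pm=x^i$. Given independent seeds for $1,\dots,d$, and independent fair signs $s_1,\dots,s_d$, put
$$
A=\sum_{i=1}^d\mathbb E\Bigl[s_i\,\bar\psi_i\bigl((T^j,\xi^{j,s_j})_{j\le d}\bigr)\Bigr].
$$
Each $k$ lies in $\bigcap_jK^j$ independently with probability $1/k$. By the second Borel–Cantelli lemma, $(\xi^{j,s_j})_{j\le d}\in D$ almost surely.

Let $S$ be the supremum of $A$ over all choices of seeds. Exchanging $\xi^+$ and $\xi^-$ in every seed changes the sign of $A$. Hence $0\le S\le d$, and for any $\epsilon>0$ there are seeds with $A<-S+\epsilon$. We modify these seeds twice.

First, fix $N$ and change $\xi^{i,s}_m$ for $m\ge N$. Set it equal to $x^i_m$ if $m\in I_k$ with $k\in K^i$, and equal to $s$ otherwise. The results are seeds, and the new sequences converge to the old ones as $N\to\infty$. By continuity on $D$ and bounded convergence, we can choose $N$ so that $A<-S+2\epsilon$. Now
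$$
\Pr(\xi^{i,s}_m\ne s)\le e_m,
$$
where $e_m=1$ for $m<N$, and $e_m=k^{-1/d}$ for $m\ge N$ with $m\in I_k$. Note that $e_m\downarrow0$.

Second, independently for each $i$, with probability $p$, replace $T^i$ by an independent integer whose tail probabilities are $(e_m)$. Afterwards, $\Pr(T^i>m)\ge pe_m$. Conditionally on the set of indices replaced, we still have independent seeds. No index is replaced with probability $q=(1-p)^d\ge1/2$. The final seeds therefore satisfy
$$
A\le q(-S+2\epsilon)+(1-q)S\le2\epsilon .
$$

Let $P_{i,s}$ be the mixture, with weights $c$ and $1-c$, of the laws of $(T^i,\xi^{i,s})$ and $(T^i,(s,s,\dots))$. By concavity,
$$
P_{i,s}(\xi_m\ne s)\le w(p)e_m\le w(pe_m)\le w\bigl(P_{i,s}(T>m)\bigr),
$$
so $P_{i,s}\in H_s^w$. Give copy $i$ the parameter $P_{i,s_i}$ and average over the signs. In copy $i$, count only the errors made when its observation comes from the first mixture component. By the definition of $\bar\psi_i$, their expected total is $c(d-A)/2\ge c(d/2-\epsilon)$. ∎

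For $w(u)=u/2$, the upper bound is exact. To prove this, we arrange that the observed integer is too small to help in its own problem.

**Lemma 4.3.** *Let $w(u)=u/2$. For every Borel $\psi:X\to[-1,1]$ and $\epsilon\in(0,1/2)$, there are $P_s\in H_s^w$, $s=\pm1$, with $|P_+\psi-P_-\psi|\le5\epsilon$.*

*Proof.* Apply Lemma 4.1 to the functions $\psi(n,\cdot)$ on $C$. Let $\zeta$ equal $x^\circ$ or $-x^\circ$ on each $I_k$, according to independent fair coins. Then $\zeta\in D$ almost surely, and each $\zeta_m$ is a fair sign. Put
$$
\omega_N(n,x)=\sup\bigl\{|\psi(n,x')-\psi(n,x'')|:\ x',x''\in D\text{ agree with }x\text{ on }[0,N)\bigr\}.
$$
This depends on finitely many coordinates of $x$, and it tends to zero as $N\to\infty$ when $x\in D$.

Let $q=1-\epsilon$ and $a_j=\epsilon q^{j-1}/2$. Choose left endpoints $0=n_1<n_2<\cdots$ of intervals $I_k$, recursively, so that $[n_j,n_{j+1})$ contains at least $1/a_j$ of the intervals and
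$$
\mathbb E\,\omega_{n_{j+1}}(n_j,\zeta)\le\epsilon .
$$
Let $J$ be independent of $\zeta$, with $\Pr(J=j)=\epsilon q^{j-1}$ for $j\ge1$, and put $T=n_J$.

Let $\xi^s$ agree with $\zeta$ on $[0,n_{J+1})$. On each $I_k\subseteq[n_j,n_{j+1})$ with $j>J$, independently, let $\xi^s$ equal $x^\circ$ with probability $a_j$, and be constantly $s$ otherwise. By Borel–Cantelli, $\xi^s\in D$ almost surely. Consequently,
$$
|\mathbb E\psi(T,\xi^+)-\mathbb E\psi(T,\xi^-)|\le\epsilon .
$$

Let $P_s$ be the mixture, with weights $1-2\epsilon$ and $2\epsilon$, of the laws of $(T,\xi^s)$ and $(T,(s,s,\dots))$. Then $|P_+\psi-P_-\psi|\le5\epsilon$. For $m\in[n_j,n_{j+1})$, we have $P_s(T>m)=q^j$ and
$$
P_s(\xi_m\ne s)\le(1-2\epsilon)\bigl(\tfrac12\Pr(J\ge j)+a_j\bigr)=\tfrac12(1-2\epsilon)(1+\epsilon)q^{j-1}\le\tfrac12q^j .
$$
Thus $P_s\in H_s^w$. ∎

**Theorem 4.4.** *Let $w(u)=u/2$. Then $R_d(\mathcal H_w)=1/2$ for every $d\ge1$. In particular, the coin toss is extended admissible, while the risk of $d$ coin tosses can be lowered everywhere by at least $(d-1)/2$.*

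*Proof.* A test with mean answer $\psi$ has average risk $\frac12-\frac14(P_+\psi-P_-\psi)$ at $P_+$ and $P_-$. Lemma 4.3 therefore gives $R_1=1/2$. Lemma 2.3 and Theorem 4.2 give $R_1\le R_d\le1/2$, and the procedure in the proof of Theorem 4.2 attains the bound. ∎

### 4.2. Growth rates and critical dimensions

Up to a constant factor, Lemma 2.3 is the only restriction on the sublinear growth of minimax risk.

**Corollary 4.5.** *Let $(\rho_d)_{d\ge1}$ be nondecreasing, with $\rho_1=1$ and $\rho_d/d\downarrow0$. Some testing problem satisfying (BC) has $\rho_d/8\le R_d\le\rho_d$ for all $d$.*

*Proof.* Put $w(u)=\frac12\inf_{n\ge1}\rho_n(u+1/n)$. This function is concave, continuous and nondecreasing, with $w(0)=0$ and $w(1)\le1$. Taking $n=d$ gives $w(1/d)\le\rho_d/d$. Treating $n\le d$ and $n\ge d$ separately gives $w(1/(2d))\ge\rho_d/(4d)$. Apply Theorem 4.2. ∎

Let $\mathcal H_\infty$ be Blackwell's problem, in which hypothesis $s$ consists of all laws on $X$ under which $\xi_m\to s$ in probability.

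**Corollary 4.6.** *Every $k\in\{2,3,\dots\}\cup\{\infty\}$ is the critical dimension of an untestable problem satisfying (BC). For $k=\infty$, one may take $\mathcal H_\infty$. For finite $k$, one may also require $\sup_dR_d<\infty$.*

*Proof.* For $w(u)=\min\{1,\tau u\}$, Theorem 4.2 gives $R_d=d/2$ when $d\le\tau/2$, and $R_d\le\tau$ for all $d$. The hypotheses of $\mathcal H_\infty$ are Borel sets containing those of every $\mathcal H_w$. Hence $R_d(\mathcal H_\infty)=d/2$ for all $d$.

For finite $k$, take $\tau=2k^2$. Then $\mathcal H_w$ has a finite critical dimension $k'>k^2$. The integer $n=\lceil k'/k\rceil$ satisfies
$$
(k-1)n<k'\le kn .
$$
Define a testing problem $\mathcal T$ as follows. Its parameter is $(s,\theta_1,\dots,\theta_n)$, where $s$ is the sign to be guessed and the $\theta_j$ are parameters of $\mathcal H_w$. One observes independent draws $X_j\sim P_{\theta_j}$, an independent uniform index $J\in\{1,\dots,n\}$, and the sign $\sigma=s\cdot s(\theta_J)$. It suffices to prove
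$$
R_d(\mathcal T)=R_{nd}(\mathcal H_w)/n .
$$

Given a procedure for $nd$ copies of $\mathcal H_w$, multiply its answer for copy $(i,J_i)$ by $\sigma_i$. This proves "$\le$".

Conversely, take a procedure for $d$ copies of $\mathcal T$. To decide copy $(i,j)$ of $\mathcal H_w$, set $J_i=j$, and draw the other indices and all the signs $\sigma_1,\dots,\sigma_d$ uniformly. Run the procedure and multiply its $i$th answer by $\sigma_i$. The total risk is $n$ times the risk of the given procedure averaged over uniform $(s_1,\dots,s_d)$. This proves "$\ge$". ∎

## 5. Immunity and nonstandard Bayes optimality

One direction of the characterization is a one-sided form of the inequality recalled in Section 3.

**Lemma 5.1.** *If $\mathcal E$ satisfies (BC), then $R(\mathcal E\otimes\mathcal F)\ge\underline R(\mathcal E)+R(\mathcal F)$ for every problem $\mathcal F$.*

*Proof.* Fix a joint procedure, a prior $\pi$ for $\mathcal E$, and $\epsilon>0$. Averaging the second action over a first observation drawn from $P_\pi$ gives a procedure for $\mathcal F$. Its risk at some parameter $\theta'$ is at least $R(\mathcal F)-\epsilon$. Averaging the first action over a second observation drawn at $\theta'$ gives a procedure $\delta$ for $\mathcal E$. By Fubini's theorem, the $\pi$-average of the joint risk at $(\cdot,\theta')$ is at least $r(\pi,\delta)+R(\mathcal F)-\epsilon$. ∎

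For the converse, we must construct a partner. We first show that, for any measure $\mu$ on $X$, the risk in excess of $\underline R(\mathcal E)$ can essentially be confined to observations in a set of small $\mu$-measure. We then design a testing problem that such observations help to solve.

### 5.1. Confining the excess risk

**Lemma 5.2.** *Suppose (BC) holds and $0\le\ell\le1$. Let $\mu$ be a probability measure on $X$, and let $b>\underline R(\mathcal E)$. There are $\delta\in\mathcal D$ and a Borel $\mu$-null set $N$ such that*
$$
r_N(\theta,\delta):=\int_{X\setminus N}\ell(\theta,\delta(x))\,P_\theta(dx)\le b\qquad\text{for all }\theta\in\Theta .
$$

*Proof.* For nonempty $E\subseteq\Theta$, let $v(E)=\inf_{\delta,N}\sup_{\theta\in E}r_N(\theta,\delta)$, where $N$ ranges over Borel $\mu$-null sets. We show $v(\Theta)\le\underline R(\mathcal E)$ by following the proof of Choquet's capacitability theorem.

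*Step 1: if $E_n\uparrow E$, then $v(E_n)\uparrow v(E)$.* Let $c=\sup_nv(E_n)$, and choose $(\delta_n,N_n)$ with $r_{N_n}(\cdot,\delta_n)\le c+1/n$ on $E_n$. The space $\mathcal M_1(\mathbb A)$ of probability measures on $\mathbb A$ is affinely homeomorphic to a compact convex subset of a separable Hilbert space $\mathsf H$. Thus $(\delta_n)$ is a bounded sequence in $L^2(\mu;\mathsf H)$.

By weak compactness and Mazur's lemma, and after passing to a subsequence, there are $\tilde\delta_n\in\operatorname{conv}\{\delta_m:m\ge n\}$ that converge pointwise outside a Borel $\mu$-null set $N\supseteq\bigcup_nN_n$. Let $\delta$ be the limit outside $N$, and a fixed action on $N$. For $\theta\in E$ and all large $n$, we have $r_N(\theta,\tilde\delta_n)\le c+1/n$. Since $\ell(\theta,\cdot)$ is continuous, bounded convergence gives $r_N(\theta,\delta)\le c$. Hence $v(E)\le c$, and monotonicity gives equality.

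*Step 2: countably many procedures determine all Bayes risks.* Fix a countable dense subset of $\mathbb A$ and a countable algebra generating the Borel sets of $X$. Let $\mathcal D_0$ consist of the maps that take finitely many values in the dense set, on sets of the algebra.

Fix a prior $\pi$. Every procedure can be written as a Borel function of $x$ and an independent uniform variable. By Fubini's theorem, some value of that variable gives a nonrandomized procedure with no larger Bayes risk. This procedure is a $P_\pi$-almost sure limit of members of $\mathcal D_0$. Bounded convergence yields
$$
\inf_{\delta\in\mathcal D_0}r(\pi,\delta)=\inf_{\delta\in\mathcal D}r(\pi,\delta).
$$

*Step 3: reduction to a compact set.* Give $\Theta$ a Polish topology, with the same Borel sets, in which $r(\cdot,\delta)$ is continuous for all $\delta\in\mathcal D_0$. Let $e:\mathbb N^{\mathbb N}\to\Theta$ be a continuous surjection [8, 13.11 and 7.9].

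Suppose that $v(\Theta)>c>\underline R(\mathcal E)$. By Step 1, we can choose $n_0,n_1,\dots$ so that every set $F_k=\{u:u_i\le n_i\text{ for }i\le k\}$ satisfies $v(e(F_k))>c$. The set $F=\bigcap_kF_k$ is compact. Sion's minimax theorem [14] and Step 2 give
$$
\inf_{\delta\in\operatorname{conv}\mathcal D_0}\ \max_{\theta\in e(F)}r(\theta,\delta)=\max_{\pi\in\mathcal M_1(e(F))}\ \inf_{\delta\in\operatorname{conv}\mathcal D_0}r(\pi,\delta)<c .
$$
So, for some $\delta\in\operatorname{conv}\mathcal D_0$, the open set $\{u:r(e(u),\delta)<c\}$ contains $F$. It contains some $F_k$, because any sequence $u^k\in F_k$ has a subsequence converging to a point of $F$. Then $v(e(F_k))\le c$, a contradiction. ∎

Every standard Borel space embeds as a Borel subset of $C$, and enlarging the sample space in this way changes no risk. We may therefore assume $X=C$.

The partner will sometimes reveal a procedure for $\mathcal E$, so we need a jointly measurable family of procedures. Let $Z$ be the Polish space of continuous maps $C\to C$. Fix a Borel injection $\iota:\mathcal M_1(\mathbb A)\to C$ and a Borel left inverse $\kappa$ of $\iota$. For $z\in Z$, put $\delta_z=\kappa\circ z$. The map $(z,x)\mapsto\delta_z(x)$ is Borel.

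**Lemma 5.3.** *Under the hypotheses of Lemma 5.2, for every $t>0$ there are $z\in Z$ and an open set $U\subseteq C$ with $\mu(U)\le t$ and*
$$
r(\theta,\delta_z)\le b+P_\theta(U)\qquad\text{for all }\theta\in\Theta .
$$

*Proof.* Take $(\delta,N)$ from Lemma 5.2. The $n$th coordinate of $\iota\circ\delta$ agrees with a continuous function $z_n:C\to\{-1,1\}$ outside a set of $\mu$-measure at most $t2^{-n-2}$. With $z=(z_n)$, we get $\mu\{\delta_z\ne\delta\}\le t/2$. By outer regularity, $N\cup\{\delta_z\ne\delta\}$ lies in an open set $U$ with $\mu(U)\le t$. The risk bound follows from $0\le\ell\le1$. ∎

### 5.2. Codes for open sets

Enumerate the clopen subsets of $C$ as $V_0,V_1,\dots$. A point $y\in C$ codes the open set $U_y=\bigcup\{V_n:y_n=1\}$. The relation $x\in U_y$ is open in $C\times C$.

Let $\Lambda$ be the convex set of differences $\lambda=Q^+-Q^-$ of finitely supported probability measures on codes. Put
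$$
u_\lambda(x)=\lambda\{y:x\in U_y\}.
$$
This measures how well the question "is $x\in U_y$?" distinguishes $Q^+$ from $Q^-$. The next lemma says that a given Borel test can be defeated while this question remains informative for all $x$ in a small open set.

**Lemma 5.4.** *Let $t\in(0,1)$, and let $f:C\to[0,1]$ be Borel. There is a probability measure $\mu$ on $C$ with the following property. For every open $U\subseteq C$, some $\lambda\in\Lambda$ satisfies $\lambda f\le0$ and*
$$
u_\lambda(x)\ge t\bigl(1_U(x)-\mu(U)\bigr)-12t^2\qquad\text{for all }x\in C .
$$

*Proof.* Let $\Lambda_f=\{\lambda\in\Lambda:\lambda f\le0\}$. For a finitely additive Borel probability $\nu$ on $C$, put
$$
\alpha(\nu)=\sup_{\lambda\in\Lambda_f}\nu u_\lambda=\sup_{\lambda\in\Lambda_f}\int\nu(U_y)\,\lambda(dy)\ge0 .
$$
Let $\mathcal N=\{\nu:\alpha(\nu)\le t\}$. We first find a countably additive $\mu$ such that
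$$
\nu(U)\le\mu(U)+11t\qquad\text{for all }\nu\in\mathcal N\text{ and all open }U. \tag{5.1}
$$
If $\mathcal N$ is empty, any $\mu$ will do. Assume that it is nonempty.

*Step 1: the members of $\mathcal N$ are close to one Borel function of the code.* Write $[y]$ for the point mass at $y$, and let $y^0,y^1$ code $\emptyset$ and $C$. Since $t<1$, the measure $[y^1]-[y^0]$ is not in $\Lambda_f$. Thus $f(y^1)>f(y^0)$. An increasing affine change of $f$ preserves $\Lambda_f$, so we may assume $f(y^0)=0$ and $f(y^1)=1$. Let $\bar f$ be the resulting function truncated to $[0,1]$. We claim that
$$
|\nu(U_y)-\bar f(y)|\le t\qquad\text{for all }\nu\in\mathcal N,\ y\in C. \tag{5.2}
$$
Put $\lambda=[y]-(1-\bar f(y))[y^0]-\bar f(y)[y^1]$, so that $\nu u_\lambda=\nu(U_y)-\bar f(y)$. If $0\le f(y)\le1$, both $\lambda$ and $-\lambda$ lie in $\Lambda_f$. If $f(y)<0$, then $\lambda\in\Lambda_f$ and $\nu u_\lambda\ge0$. If $f(y)>1$, then $-\lambda\in\Lambda_f$ and $\nu u_\lambda\le0$. Each case gives (5.2).

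Fix $\nu_0\in\mathcal N$. By compactness of $C$, its restriction to the clopen sets extends to a Borel probability measure $\mu$. By (5.2),
$$
\nu(V)\le\mu(V)+2t\qquad\text{for all }\nu\in\mathcal N\text{ and all clopen }V. \tag{5.3}
$$

*Step 2: from clopen sets to open sets.* Fix $\nu\in\mathcal N$. Write the open set $U$ as a disjoint union of clopen sets $W_0,W_1,\dots$, some possibly empty. For $A\subseteq\mathbb N$, put $m(A)=\nu(\bigcup_{n\in A}W_n)$. The set function $m$ is finitely additive. The union has a code depending in a Borel way on $A$, so (5.2) shows that $m$ is uniformly within $t$ of a Borel function $\varphi:\mathcal P(\mathbb N)\to[0,1]$.

Some interval of length $t$ has a nonmeager preimage under $\varphi$. This preimage is comeager in a cylinder $\{A:A\cap[0,N)=A_0\}$. Since $m(A_0\cup A)=m(A_0)+m(A)$ for $A\subseteq[N,\infty)$, there is a comeager family $\mathcal G$ of subsets of $[N,\infty)$ on which $m$ varies by at most $3t$.

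Identify ordered partitions $(A_1,A_2,A_3)$ of $[N,\infty)$ with points of $\{1,2,3\}^{[N,\infty)}$. The maps sending a partition to one part, or to the union of two parts, are continuous and open. By the Baire category theorem, some partition has all six of these sets in $\mathcal G$. For $i\ne j$,
$$
m(A_i)=m(A_i\cup A_j)-m(A_j)\le3t .
$$
Hence $m([N,\infty))\le9t$. Applying (5.3) to $\bigcup_{n<N}W_n$ proves (5.1).

*Step 3: separation.* Fix an open set $U$ and let
$$
c=\sup_{\lambda\in\Lambda_f}\inf_{x\in C}\bigl(u_\lambda(x)-t1_U(x)\bigr).
$$
In the space of bounded Borel functions with the supremum norm, the convex set $\{u_\lambda-t1_U:\lambda\in\Lambda_f\}$ is disjoint from the open convex set $\{g:\inf g>c\}$. A separating functional is positive, because the second set is closed under adding nonnegative functions. After normalization, it is a finitely additive probability $\nu$ with
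$$
\alpha(\nu)-t\nu(U)\le c .
$$
If $\nu\notin\mathcal N$, the left side is positive. If $\nu\in\mathcal N$, it is at least $-t\mu(U)-11t^2$, by (5.1). In both cases, $c>-t\mu(U)-12t^2$. ∎

### 5.3. Characterization theorems

**Lemma 5.5.** *Suppose $\mathcal E$ satisfies (BC), and let $b>\underline R(\mathcal E)$. There is $c>0$ such that, for every $p\in(0,1)$, some untestable problem $\mathcal T$ has the following property. With $L=cp/(1-p)$, for every $\delta_1\in\mathcal D$ there is a procedure for $\mathcal E\otimes L\mathcal T$ whose risk at every $(\theta,\theta')$ is at most*
$$
pb+(1-p)\,r(\theta,\delta_1)+L/2 .
$$

*Proof.* An increasing affine change of the loss only rescales $c$, so assume $0\le\ell\le1$. Choose $t\in(0,1)$ with $b-13t>\underline R(\mathcal E)$, and put $c=2/t$. Let $\mathcal J$ be the set of triples $(z,Q^+,Q^-)$, with $z\in Z$ and $Q^\pm$ finitely supported probability measures on $C$, for which $\lambda=Q^+-Q^-$ satisfies
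$$
r(\theta,\delta_z)-t^{-1}P_\theta u_\lambda\le b\qquad\text{for all }\theta\in\Theta. \tag{5.4}
$$

For every Borel $f:C\to[0,1]$, some triple in $\mathcal J$ has $\lambda f\le0$. To see this, take $\mu$ from Lemma 5.4. Take $(z,U)$ from Lemma 5.3, with $b-13t$ in place of $b$. Lemma 5.4 then gives $\lambda$ with $\lambda f\le0$ and $u_\lambda/t\ge1_U-13t$, which implies (5.4).

The parameter of $\mathcal T$ is $\theta'=(s,z,Q^+,Q^-)\in\{-1,1\}\times\mathcal J$, and $s$ is the sign to be guessed. The observation is:

- the point $z$, with probability $p$;
- the pair $(\sigma,y)$ with $\sigma=s$ and $y\sim Q^+$, with probability $(1-p)/2$;
- the pair $(\sigma,y)$ with $\sigma=-s$ and $y\sim Q^-$, with probability $(1-p)/2$.

To see that $\mathcal T$ is untestable, fix a test. Let $f(y)$ be the probability that it answers $\sigma$ on seeing $(\sigma,y)$, averaged over $\sigma=\pm1$. Choose a triple in $\mathcal J$ with $\lambda f\le0$. Averaged over the two values of $s$, the probability of a correct answer is
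$$
\frac p2+\frac{1-p}2\bigl(Q^+f+1-Q^-f\bigr)\le\frac12 .
$$

Now let $x$ be the observation from $\mathcal E$. If $\mathcal T$ reveals $z$, use $\delta_z(x)$ in $\mathcal E$ and toss a coin in $\mathcal T$. If it reveals $(\sigma,y)$, use $\delta_1(x)$ in $\mathcal E$, and answer $\sigma$ when $x\in U_y$ and $-\sigma$ otherwise. In the latter case, the error probability given $x$ is $(1-u_\lambda(x))/2$. The joint risk is therefore
$$
p\,r(\theta,\delta_z)+(1-p)\,r(\theta,\delta_1)+\frac L2-\frac{L(1-p)}2\,P_\theta u_\lambda .
$$
Since $L(1-p)/2=p/t$, the bound follows from (5.4). ∎

**Theorem 5.6.** *Suppose $\mathcal E$ satisfies (BC). For $\delta_0\in\mathcal D$, the following are equivalent:*

1. *$\delta_0$ is extended Bayes.*
2. *${}^*\delta_0$ is nonstandard Bayes among ${}^*\mathcal D$.*
3. *$\delta_0$ is immune.*
4. *$\delta_0\otimes\delta_{\rm coin}$ is extended admissible in $\mathcal E\otimes\mathcal T$ for every untestable problem $\mathcal T$.*

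*Proof.* Statement (1) says that, for every $\epsilon>0$, some prior makes $\delta_0$ optimal to within $\epsilon$. Transferring this and taking $\epsilon$ infinitesimal gives (2), as observed in [3, §5]. Conversely, (2) supplies an internal witness for each standard $\epsilon>0$, and transfer gives a standard one.

Assume (1), and let $\delta'$ be extended admissible in $\mathcal F$. Lemma 5.1 gives $R(\mathcal E_{\delta_0}\otimes\mathcal F_{\delta'})\ge0$, which proves (3). Statement (4) is a special case of (3).

Finally, suppose (1) fails, and choose $b$ with $\underline R(\mathcal E_{\delta_0})<b<0$. Apply Lemma 5.5 to $\mathcal E_{\delta_0}$, with $\delta_1=\delta_0$ and with $p$ chosen so that $L=1$. In $\mathcal E\otimes\mathcal T$, the resulting procedure has risk at most $r(\theta,\delta_0)+\frac12+pb$. Since $pb<0$, statement (4) fails. ∎

**Theorem 5.7.** *If $\mathcal E$ satisfies (BC), then*
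$$
\underline R(\mathcal E)=\inf_{\mathcal F}\bigl[R(\mathcal E\otimes\mathcal F)-R(\mathcal F)\bigr].
$$
*The infimum may be taken over all problems or only over positive multiples of untestable problems. In particular, $R(\mathcal E\otimes\mathcal F)=R(\mathcal E)+R(\mathcal F)$ holds for all $\mathcal F$ if and only if $R(\mathcal E)=\underline R(\mathcal E)$.*

*Proof.* By Lemma 5.1, the infimum is at least $\underline R(\mathcal E)$. For the reverse inequality, note that $R(L\mathcal T)=L/2$ in Lemma 5.5. Let $p\uparrow1$ and then $b\downarrow\underline R(\mathcal E)$. The last assertion follows because minimax risk is always subadditive. ∎

## 6. Some examples

**Example 6.1** (Dominated models). Suppose (BC) holds and every $P_\theta$ is absolutely continuous with respect to one probability measure $\mu$. The null set in Lemma 5.2 is then irrelevant, and we recover the classical equality $R=\underline R$. Applied to $\mathcal E_{\delta_0}$, it shows that every extended admissible procedure is immune. So the problems of Theorem 4.4 and Corollary 4.5 are necessarily nondominated.

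**Example 6.2** (Copies do not suffice as partners). In $\mathcal H_\infty$, every power of the coin toss is extended admissible, by Corollary 4.6. Yet $\underline R(\mathcal H_\infty)=0$, so the coin toss is not immune. Beside its own copies, this problem always costs $1/2$. By Theorem 5.7, beside a suitable different problem it costs arbitrarily little.

The last two examples show that neither compactness nor boundedness can be dropped from Theorem 5.6.

**Example 6.3** (Noncompact actions). Let $X$ be a single point, $\Theta=\mathbb A=\mathbb N$, and $\ell(\theta,a)=1\{a\le\theta\}$. The action $0$ has constant risk $1$, while the infimum of the Bayes risk is $0$ under every prior. So this action is not extended Bayes.

It is nevertheless immune. Under any joint procedure, the partner's risk does not depend on $\theta$. Choose the partner's parameter so that the improvement there is at most $\epsilon$. Then choose $\theta$ so large that the risk in the first problem exceeds $1-\epsilon$.

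**Example 6.4** (Unbounded loss). Let $w(u)=u/2$. Take parameters $(P,n)$ with $P\in H_s^w$ and $n\ge1$, and loss $n\,1\{a\ne s\}$. The observation is drawn from $P$ with probability $1/n$, and is a blank otherwise. Answering $\xi_m$ when possible, and tossing a coin on a blank, improves on the coin toss by $\frac12-P(\xi_m\ne s)$. This tends boundedly to $1/2$, so the coin toss is not extended Bayes.

To see that it is immune, fix an extended admissible partner and a joint procedure. Choose the partner's parameter so that the rule used there after a blank improves on the partner's procedure by at most $\epsilon$. For large $n$, the improvement in the partner is then at most $2\epsilon$, whatever $P$ is. Average the first action over the partner's observation and apply Lemma 4.3. This yields a $P$ at which the improvement in the first problem is at most $5\epsilon/4$.

## 7. Miscellaneous remarks

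(i) Our lower bounds concern Borel procedures, and this matters. Under the continuum hypothesis, Mokobodzki's medial limits [12] give a universally measurable test that is almost surely correct throughout $\mathcal H_\infty$. By contrast, the joint procedure of Theorem 4.4 reads only one integer and one bit from each observation.

(ii) The partner in Lemma 5.5 has a Polish sample space and finitely supported laws. Its parameter set is defined by quantifying over $\Theta$, and we have not shown that it can be taken to be Borel. Do partners satisfying (BC) suffice in Theorem 5.6?

(iii) Corollary 4.5 determines sublinear growth rates only up to a constant factor. Which sequences $(R_d)$ occur exactly? In particular, does $R_d=\frac12\min\{d,k\}$ occur for every integer $k\ge1$? Theorem 4.4 settles $k=1$.

(iv) The hypotheses of Section 4 were built for the purpose. It would be interesting to find a uniform Stein effect among copies of a nonparametric model in common use.
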